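# THE PRICE OF A MISSING NULL ACTION: BATCH COMPLEXITY OF CONSTRAINED MDPS WITH HARD STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that tabular constrained MDPs with hard stopping can be learned without a null action, using a budget $B$ that is polylogarithmic in the number of episodes $T$. Its algorithm replans after every episode. We determine how far this adaptivity can be reduced. Consider $S\ge2$ states, $A\ge3$ actions and horizon $H\ge2$, and put $K=\lceil H\log A/\log B\rceil$ and $L=\lceil\log T/\log B\rceil$. Assume that $B$ exceeds a large fixed polynomial in $S,A,H,\log T$. Without a null action, and when $S\ge L$, avoiding linear regret takes $\Theta(KL)$ batches, even if costs are known and episodes may be skipped. With a null action it takes $\Theta(K+L)$ batches. With a null action and known mean costs it takes $\Theta(\lceil K/L\rceil)$. In each case the same order of batches gives regret $HB^{\varepsilon}\sqrt{T/b}$, where $b=B/T$. Here $\varepsilon>0$ is any fixed constant, on which the polynomial and the hidden constants depend.

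## 1 INTRODUCTION

In a constrained MDP with hard stopping, a learner runs up to $T$ episodes of an unknown MDP and is shut down once its total cost exceeds $B=bT$. Anonymous (2026) introduced this model and proposed the algorithm AOGD. For fixed $S,A,H$, its regret is $\tilde O(\sqrt{T/b})$, so a polylogarithmic budget is enough to learn. AOGD uses neither a null action nor the option to skip an episode, two common assumptions for bandits with knapsacks. This suggests that both can be dropped at no cost.

AOGD does use another resource heavily: it revises its policy $T$ times. In healthcare and marketing, which motivate the model, policies are often revised only a few times. A small budget makes this dangerous, because one long deployment of an untested policy can end the run.

**Our Model.** We keep the hard-stopping protocol and count *batches*. A batch is a list of episodes whose policies are fixed before any of them runs. We compare three settings:

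- **(P)** The plain model, with no null action assumed.
- **(N)** A known null action has zero reward and cost at every stage and state.
- **(NK)** As in (N), and the mean costs are also known.

**Our Results.** Two numbers govern the answer:
$$K=\Big\lceil\frac{H\log A}{\log B}\Big\rceil,\qquad L=\Big\lceil\frac{\log T}{\log B}\Big\rceil .$$
Roughly, $K$ batches are needed to explore to depth $H$, and $L$ batches are needed to scale a policy up to $T$ episodes. Depending on the setting, the batch complexity is their product, their sum or their quotient.

*Table 1: Batches needed to avoid linear regret, and sufficient for regret $HB^\varepsilon\sqrt{T/b}$. We assume $S,H\ge2$, $A\ge3$ and the budget condition (3), with $\varepsilon$ fixed. The example has $S=H=n$, $A=3$, $T=2^n$ and $B=n^C$ for a large constant $C$.*

| Setting | Batches | Example |
|---|---|---|
| (P) with $S\ge L$, even with skipping and known costs | $\Theta(KL)$ | $\Theta(n^2/\log^2 n)$ |
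| (N) | $\Theta(K+L)$ | $\Theta(n/\log n)$ |
| (NK) | $\Theta(\lceil K/L\rceil)$ | $\Theta(1)$ |

The main result is the product lower bound. To see a rare initial state, the learner must run many episodes that start in common states. Without a null action it has to play those episodes out, so it must master the common states before it can begin on the rare ones. The depth of the MDP is therefore paid for again at each of $\Theta(L)$ frequency scales. Skipping does not help, since the decision to skip comes before the state is seen.

The bound also limits the small-budget guarantee. Take setting (P) with $S\ge\log_2T$, under the hypotheses of Theorem 6.1. An $M$-batch learner can keep its worst-case expected regret below $HT/12$ only if
$$\log B=\Omega\Big(\frac{\log T}{M}+\sqrt{\frac{H\log A\,\log T}{M}}\Big).$$

## 2 RELATED WORK

**Batched bandits and budgets.** Unconstrained bandits need $\Theta(\log\log T)$ batches for minimax regret (Perchet et al., 2016; Gao et al., 2019). Simchi-Levi et al. (2019) show that knapsack constraints leave the batched regret exponent unchanged when budgets are proportional to $T$. That regime has $L=O(1)$. Li et al. (2023) choose the sizes of a staged product release so as to control the chance of exhausting a risk budget. Gradual ramp-up of this kind is the source of our factor $L$. The contextual knapsack literature often treats a null action and skipping as the same assumption (Badanidiyuru et al., 2014). Our results separate a null action from skipping before the state is seen.

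**Batched reinforcement learning.** The closest work is Zhang et al. (2022). For near-optimal regret in unconstrained tabular MDPs, they prove an upper bound of $O(H+\log\log T)$ batches and a lower bound of $\Omega(H/\log_AT+\log\log T)$. The idea that a combination lock yields only a few layers per batch is known from this line of work, and our lower bound for (NK) is essentially their first term. Our product bound uses the budget to force many locks to be opened one after another.

Our algorithm borrows policy elimination, with one exploration policy per state-action pair, from Qiao et al. (2022). The division into known and unknown pairs goes back to Kearns and Singh (2002). Our use of Hellinger-type distances follows Foster and Krishnamurthy (2021) and Foster et al. (2021). The stopping LP and its comparison with the hard-stopping optimum come from Anonymous (2026).

## 3 PRELIMINARIES

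The MDP has initial law $\mu$ and stage-dependent transitions $P_h$, both unchanged across episodes. Observed rewards and costs lie in $[0,1]$. Conditional on the past and the current state and action, they have means $r_h(s,a)$ and $c_h(s,a)$, and the next state has law $P_h(\cdot\mid s,a)$. Throughout, $S,A,H,T\ge2$ and $B\le HT$.

The first episode that takes the total cost above $B$ earns nothing and ends the run. Let $\mathsf{Rew}$ be the retained reward, and let $\mathrm{OPT}$ be the largest value of $\mathbb E[\mathsf{Rew}]$ for a fully adaptive strategy that knows the model. The regret is $\mathrm{Reg}=\mathrm{OPT}-\mathsf{Rew}$.

An **$M$-batch learner** submits at most $M$ lists of policies, with total length $T$. Each list, including its length, may depend on all earlier batches. A policy may randomize and may use the history of its own episode. Lists are executed in order, and hard stopping also applies inside a batch. Allowing *skipping* means that the total length may be less than $T$.

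A **plan** $q$ is a subprobability distribution over deterministic Markov policies. Write $\mathbb E^q=\sum_\pi q_\pi\mathbb E^\pi$, and let $R(q)$ and $C(q)$ be the expected reward and cost of one episode. Fix a plan $q^*$ attaining
$$v=\max\{R(q):C(q)\le b\}\le H.$$
Scaling a plan down shows that
$$R(q)\le v\max\{1,C(q)/b\}.\tag{1}$$
Every policy has the same state-action occupancies as some mixture of deterministic Markov policies (Altman, 1999). The episodes attempted by any strategy cost at most $B+H$ in total. Averaging their occupancies over $T$ and applying (1) gives
$$\mathrm{OPT}\le Tv(1+H/B)\le Tv+H^2T/B.\tag{2}$$

## 4 ALGORITHM

Fix $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$, and put $\iota=\log(SAHT/\delta)$. The upper bounds assume
$$B\ge(101\,SAH\iota)^{20/\varepsilon}.\tag{3}$$
Set $G=\lfloor B^{\varepsilon/20}\rfloor$. Then $G\ge100SAH\iota$ and $G^{80}\le B$.

**Windows.** Add a stage $0$ with one state, where every action has zero reward and cost and draws the next state from $\mu$. A *pair* is a state and action at a given stage, written $x=(h,s,a)$. The set $\mathcal X$ of pairs has size at most $SA(H+1)$. Let $d^q(x)$ be the probability that plan $q$ visits $x$.

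Split the stages into $W=\lceil(H+1)/\ell\rceil$ consecutive windows of length $\ell=\lfloor\log_AG\rfloor$, with the last possibly shorter. Let $\mathcal X_k$ be the set of pairs in the first $k$ windows, and let $C_k(q)$ be the expected cost incurred there.

**Widths.** Let $N(x)$ count the visits to $x$ so far. A hat denotes a quantity computed in the empirical model, whose rows are arbitrary at zero count. For $Y\subseteq\mathcal X$, define the width
$$u_Y(q)=\mathbb E^q\sum_{h=0}^H\frac{\mathbf 1\{x_0,\dots,x_h\in Y\}}{N(x_h)+1}.$$
The set of *unknown* pairs is $U=\{x:N(x)<G^{12}\}$.

**Slots.** A *slot* for plan $q$ appends policy $\pi$ to the current list with probability $q_\pi$. With the remaining probability it appends nothing. An empty slot uses no real episode, so no skipping is involved.

**Tasks.** The algorithm works through a grid of tasks $(i,k)$, with rows $i\ge1$ and columns $1\le k\le W$. Task $(i,k)$ explores window $k$ at scale $G^i$. Put
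$$n_i=G^{16+i},\qquad \beta_i=G^{5-i},\qquad \rho_i=\sqrt{H\beta_i/b}.$$
Row $i$ is *early* if $\rho_i>1$ and *late* otherwise. In the early rows of setting (N), the task has depth $D=k$, and every action after window $k$ is replaced by the null action. All other tasks have depth $D=W$.

> **Algorithm 1: Task $(i,k)$**
>
> 1. Let $\mathcal Q$ be the set of plans with $\hat u_{\mathcal X_D}(q)\le G^{4-i}$ and $\hat C_D(q)\le b(1+\rho_i)^2$.
> 2. In a late row, keep only the plans with $\hat R(q)\ge\max_{\mathcal Q}\hat R-12H\rho_i$.
> 3. **First batch.** For each $x\in\mathcal X_k$, give $n_i$ slots to a plan in $\mathcal Q$ that maximizes $\hat d^q(x)$.
> 4. Update the estimates and $U$, keeping $\mathcal Q$ fixed. Put $Y=\mathcal X_k\setminus U$ and $\mathcal Q'=\{q\in\mathcal Q:\hat u_Y(q)\le G^{-4-i}\}$. If this set is empty, use $\mathcal Q'=\mathcal Q$.
> 5. **Second batch.** For each $x\in U$ in window $k$, choose a plan in $\mathcal Q'$ that maximizes the empirical probability that the first pair outside $Y$ is $x$. Give it $n_i$ slots, modified to act uniformly at random after a visit to $x$, through the end of window $D$.

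**Schedule.** Task $(i,k)$ must come after tasks $(i,k-1)$ and $(i-1,D)$. In (P), we run the grid row by row. In (N), we run the early rows by antidiagonals, so that all tasks with the same $i+k$ share their two batches. The late rows then follow one at a time.

The schedule is cut off after $T'=\lfloor(1-G^{14}/\sqrt B)T\rfloor$ slots. The last list is then padded with arbitrary policies to reach $T$ episodes.

## 5 BATCH UPPER BOUND GUARANTEES

**Theorem 5.1 (Upper bounds).** *Assume (3). With probability at least $1-\delta$, the algorithm satisfies*
$$\mathrm{Reg}\le HTB^{\varepsilon-1/2}=HB^\varepsilon\sqrt{T/b}.$$
*It uses $O(KL/\varepsilon^2)$ batches in setting (P) and $O((K+L)/\varepsilon^2)$ batches in setting (N).*

### 5.1 PROOF SKETCH

**1. Estimation (Lemma A.1).** A plan's width controls the error in the square root of each expectation under that plan. Step 1 can therefore certify a plan's cost before the plan is run at a larger scale.

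**2. Coverage (Lemma B.1).** The first batch covers the pairs that $q^*$ visits often. The second batch makes its rarer pairs known, apart from a small total probability. Uniform actions cross a whole window at a loss of only $A^\ell\le G$ in probability. The uncovered probability grows additively from one window to the next.

**3. Spending (Proposition B.2).** Each row has a polynomial in $G$ times $G^i$ slots, while its widths are a polynomial in $G$ times $G^{-i}$. The total excess cost is $O(G^{13}\sqrt B)$, which the cutoff at $T'$ absorbs.

Appendices A and B contain the proofs.

## 6 BATCH LOWER BOUND GUARANTEES

The lower bounds need much less than (3).

**Theorem 6.1 (Lower bounds).** *Let $A\ge3$ and $B\ge\max\{100,SAH\}$. Suppose an $M$-batch learner, which may skip episodes, has $\mathbb E[\mathrm{Reg}]<HT/12$ on every instance of a setting. Then, for a universal constant $c_0>0$:*

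1. *In (P), $M\ge c_0\big(L+K\min\{S,L\}\big)$, even if the learner is told $r$, $c$ and $\mu$.*
2. *In (N), $M\ge c_0(K+L)$.*
3. *In (NK), $M\ge c_0\lceil K/L\rceil$.*

**Construction and proof idea.** The initial state selects one of $J=\Theta(\min\{S,L\})$ combination locks, with lock $j$ having probability proportional to $B^{-3j}$. A failed attempt costs one unit.

While lock $j$ is unsolved, a batch can contain only about $B$ attempts at it before the run ends. So few attempts reveal only $O(\log_AB)$ new symbols of its key. A batch this short is also unlikely to contain any visit to lock $j+1$. The locks must therefore be solved in sequence, at a price of about $K$ batches each.

A second instance hides a failure probability at one of $\Theta(L)$ scales. A learner with too few batches jumps over that scale and exhausts its budget before it can react. Appendix C contains both proofs.

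## 7 KNOWN COSTS

By Theorem 6.1, knowing the costs does not remove the product bound in (P). With a null action it does help. The learner can abandon an episode just before an expensive step, and rescaling the remaining costs produces a problem with a large budget.

**Theorem 7.1 (Known costs and a null action).** *Assume (3). In setting (NK), $O(\lceil K/L\rceil/\varepsilon^2)$ batches suffice for $\mathrm{Reg}\le HB^\varepsilon\sqrt{T/b}$ with probability at least $1-\delta$.*

The proof is in Appendix D. Since $\mathrm{Reg}\le HT$ always, the three theorems give the following characterization.

**Corollary 7.2.** *Let $A\ge3$, and assume (3) with $\delta=1/(HT)$. Fix any target between $2HB^\varepsilon\sqrt{T/b}$ and $HT/13$. The least number of batches for which worst-case expected regret meets the target is $\Theta_\varepsilon(KL)$ in (P) when $S\ge L$, $\Theta_\varepsilon(K+L)$ in (N), and $\Theta_\varepsilon(\lceil K/L\rceil)$ in (NK).*

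## 8 CONCLUSION

AOGD's regret guarantee needs no null action, but the absence of one has a price in adaptivity. It forces exploration in depth to be repeated at every frequency scale.

Our results have three limitations. The polynomial in (3) is large and has not been optimized. The upper bounds lose a factor $B^\varepsilon$ in regret, and we make no claim of computational efficiency. In setting (P) with $S<L$, our upper and lower bounds need not match.

## 9 AI USE STATEMENT

An AI system produced the results and the text of this paper. The proofs have not been independently checked.

## A CONFIDENCE CONSTRUCTION

We analyze the $T'$ slots with hard stopping switched off. We later show that their total cost is at most $B$ with high probability. On that event the real run agrees with this one through the last slot.

Let $\mathcal E$ be the event that both of the following hold.

- **(E1)** At every pair and every attained count $n\ge1$, the reward, the cost and each next-state indicator satisfy $\mathrm{kl}(\hat p,p)\le4\iota/n$. Here $p$ and $\hat p$ are the true and empirical means, and $\mathrm{kl}$ is the Bernoulli divergence.
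- **(E2)** In every completed group of $n_i$ slots, each pair whose expected number of visits is at least $G$ receives at least half that number.

An observation $Z\in[0,1]$ with conditional mean $p$ satisfies $\mathbb E[e^{\lambda Z}\mid\text{past}]\le1-p+pe^\lambda$. Chernoff's argument therefore applies to the first $n$ visits of a pair, and (E1) fails with probability at most $2(S+2)|\mathcal X|Te^{-4\iota}\le\delta/8$.

Within a group, the indicators of visiting a given pair are conditionally i.i.d. There are at most $T$ groups, so (E2) fails with probability at most $T|\mathcal X|e^{-G/8}\le\delta/8$.

For the analysis, attach to each step of a path two independent Bernoulli labels, whose means are the model's reward and cost at that step. Then $R/H$ and $C_k/H$ are expectations of $[0,1]$-valued functions of the labelled path. The **$Y$-path** is the labelled path stopped at its first pair outside $Y$. That pair is recorded, but its outcome is not.

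**Lemma A.1 (Model comparison).** *On $\mathcal E$, the following hold at every batch boundary. For every plan $q$, every $Y\subseteq\mathcal X$, and every $[0,1]$-valued function $F$ of the $Y$-path,*
$$\Big(\sqrt{\mathbb E^qF}-\sqrt{\hat{\mathbb E}^qF}\Big)^2\le G\min\{u_Y(q),\hat u_Y(q)\}.\tag{A.1}$$
*Moreover, $\hat u_Y(q)\le G^2u_Y(q)$ and $u_Y(q)\le G^2\hat u_Y(q)$.*

*Proof.* Write $\mathrm{Hel}(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. For probability laws, $\mathrm{Hel}^2$ is at most the KL divergence and is subadditive over products. By (E1), the true and empirical laws of the labels and next state at $x$ have squared distance
$$\Delta(x)\le\frac{8(S+2)\iota}{N(x)+1}.$$
This also holds at zero count, since $\Delta(x)\le2$.

Let $\nu_j$ be the measure on (policy, $Y$-path) that uses the true model before stage $j$ and the empirical model from stage $j$ on. Consecutive measures differ in one kernel, so
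$$\mathrm{Hel}^2(\nu_j,\nu_{j+1})=\mathbb E^q\big[\mathbf 1\{x_0,\dots,x_j\in Y\}\Delta(x_j)\big].$$
The triangle and Cauchy–Schwarz inequalities give
$$\mathrm{Hel}^2(\nu_0,\nu_{H+1})\le8(H+1)(S+2)\iota\,u_Y(q)\le Gu_Y(q).$$
Exchanging the two models gives the same bound with $\hat u_Y$. Since $\big|\|\sqrt{F\nu}\|_2-\|\sqrt{F\nu'}\|_2\big|\le\mathrm{Hel}(\nu,\nu')$, we obtain (A.1).

Finally, take $F$ to be the sum defining $u_Y$, divided by $H+1$. Then (A.1) gives $\hat u_Y\le2u_Y+2(H+1)Gu_Y\le G^2u_Y$. The reverse inequality is symmetric. ∎

We will use one consequence twice. Suppose the left side of (A.1) is at most $\eta$ for both $q$ and $q^*$, and that $\hat{\mathbb E}^qF\ge\hat{\mathbb E}^{q^*}F$. Then $\sqrt{\mathbb E^qF}\ge\sqrt{\mathbb E^{q^*}F}-2\sqrt\eta$, so
$$\mathbb E^{q^*}F\ge16\eta\quad\Longrightarrow\quad\mathbb E^qF\ge\tfrac14\mathbb E^{q^*}F.\tag{A.2}$$

## B PROOF OF THE UPPER BOUND

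### B.1 The task invariant

**Lemma B.1 (Coverage of the optimal plan).** *On $\mathcal E$, each slot in row $i$ has*
$$\text{expected cost}\le b(1+2\rho_i)^2+HG^{18-i},\qquad\text{expected reward}\ge v-16H\rho_i-HG^{18-i}.\tag{B.1}$$
*At every batch boundary from the completion of task $(i,k)$ onward,*
$$\mathbb P^{q^*}(\text{the path visits }U\cap\mathcal X_k)\le kG^{-1-i},\tag{B.2}$$
$$u_{\mathcal X_k}(q^*)\le G^{1-i}.\tag{B.3}$$

*Proof.* The left sides of (B.2) and (B.3) can only decrease as data arrive. Also, (B.2) is trivial for $k=0$, and (B.3) is trivial for $i=0$. We use induction along the schedule, and write $d^*=d^{q^*}$.

**Candidates.** Applying (B.3) to task $(i-1,D)$ and using Lemma A.1 gives $\hat u_{\mathcal X_D}(q^*)\le G^{4-i}$. For every plan passing this width test, the error in (A.1) on $\mathcal X_D$-paths is at most $\beta_i$. In particular,
$$\Big|\sqrt{C_D(q)}-\sqrt{\hat C_D(q)}\Big|\le\sqrt{H\beta_i}=\rho_i\sqrt b .$$
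Hence $q^*$ passes Step 1, and every plan that passes has $C_D(q)\le b(1+2\rho_i)^2$.

In a late row, $D=W$ and $\rho_i\le1$. By (1), every plan passing Step 1 has $R(q)\le v+8H\rho_i$. It also has $|\hat R(q)-R(q)|\le2H\sqrt{\beta_i}\le2H\rho_i$, because $b\le H$. The maximum in Step 2 is therefore at most $v+10H\rho_i$, while $\hat R(q^*)\ge v-2H\rho_i$. So $q^*$ survives Step 2, and every survivor has $R(q)\ge v-16H\rho_i$. In an early row, the reward bound in (B.1) is negative and holds trivially.

A pair $x$ treated in Step 5 was already unknown at the start of the task. Using the counts from that time, the modification is triggered with probability
$$d^q(x)\le G^{12}u_{\mathcal X_D}(q)\le G^{18-i}.$$
This proves (B.1).

**First batch.** Suppose $x\in\mathcal X_k$ has $d^*(x)\ge16\beta_i$. By (A.2) and (E2), it reaches count $N(x)\ge n_id^*(x)/8$. From the end of this batch onward, every $x\in\mathcal X_k$ outside the current set $U$ therefore satisfies
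$$\frac{d^*(x)}{N(x)+1}\le\max\Big\{\frac8{n_i},\frac{16\beta_i}{G^{12}}\Big\}=16G^{-7-i}.$$
Since $16|\mathcal X|\le G$, at all such times
$$\sum_{x\in\mathcal X_k\setminus U}\frac{d^*(x)}{N(x)+1}\le G^{-6-i}.\tag{B.4}$$
Thus $u_Y(q^*)\le G^{-6-i}$ in Step 4, and $q^*\in\mathcal Q'$ by Lemma A.1. For plans in $\mathcal Q'$, the error in (A.1) on $Y$-paths is at most $\eta=G^{-3-i}$.

**Second batch.** Keep $U$ and $Y$ as in Step 4. Let $x\in U$ and $x'$ both lie in window $k$. Define:

- $e(x)$, the probability under $q^*$ that the first pair outside $Y$ is $x$;
- $e(x,x')$, the probability under $q^*$ that this happens and $x'$ is visited at or after $x$;
- $p(x,x')$, the probability of going from $x$ to $x'$ under uniform actions, with $p(x,x)=1$.

Uniform play gives every action sequence of length at most $\ell$ probability at least $A^{-\ell}\ge1/G$. Hence $e(x,x')\le G\,e(x)\,p(x,x')$.

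Suppose $e(x,x')\ge16\eta$. Then $e(x)\ge16\eta$, so by (A.2) each slot assigned to $x$ visits $x'$ with probability at least
$$\tfrac14e(x)p(x,x')\ge4\eta/G.$$
The expected number of visits is at least $4n_i\eta/G=4G^{12}$. By (E2), $x'$ becomes known.

Let $U'\subseteq U$ be the unknown set after this batch. Consider a path that visits $U'\cap\mathcal X_k$. Either it visits $U\cap\mathcal X_{k-1}$, or it is counted in $e(x,x')$ for some $x'\in U'$. Each such $e(x,x')$ is below $16\eta$. By (B.2) for task $(i,k-1)$, the total probability is at most
$$(k-1)G^{-1-i}+16|\mathcal X|^2\eta\le kG^{-1-i}.$$
This proves (B.2).

Finally, split the width into its known and unknown pairs. By (B.4) and (B.2),
$$u_{\mathcal X_k}(q^*)\le G^{-6-i}+(H+1)kG^{-1-i}\le G^{1-i},$$
since $k\le H+1$. ∎

### B.2 Total reward and spending

We use Freedman's inequality in the following form. Let $Z$ be a sum of martingale differences bounded by $a$, with predictable variation $V$. Then for fixed $\sigma,t>0$,
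$$\mathbb P\big(Z>\sqrt{2\sigma^2t}+at,\ V\le\sigma^2\big)\le e^{-t}.$$

**Proposition B.2.** *With probability at least $1-\delta/2$, the $T'$ slots cost at most $B$ and earn at least $Tv-\frac12HTB^{\varepsilon-1/2}$.*

*Proof.* Row $i\ge2$ starts only after a completed group of $n_{i-1}$ slots, and $T\ge B/H\ge G$. So every row that starts has $i\le\log_GT\le G$. Let $V_i$ be the number of slots issued in row $i$. Then $V_i\le2W|\mathcal X|n_i\le G^{18+i}$ and $\sum_iV_i\le T$. It follows that
$$\sum_iV_i\rho_i^2\le\frac{G^{26}T}{B},\qquad\sum_iV_i\rho_i\le\frac{G^{13}T}{\sqrt B},\qquad\sum_iV_iHG^{18-i}\le G^{38},$$
where the second bound follows from the first by Cauchy–Schwarz.

By (B.1), on $\mathcal E$ the conditional expected costs sum to at most
$$B-G^{14}\sqrt B+4G^{13}\sqrt B+4G^{26}+G^{38}\le B-G\sqrt B.$$
Slot costs lie in $[0,H]$, so their predictable variation is then at most $HB$. Apply Freedman's inequality with $t=4\iota$. Outside an event of probability $\delta/8$, the realized cost exceeds this sum by at most $\sqrt{8HB\iota}+4H\iota\le G\sqrt B$. The cost claim follows.

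By the Azuma–Hoeffding inequality, the realized reward falls below the sum of its conditional means by at most $H\sqrt{2T\iota}$, except with probability $\delta/8$. Its shortfall from $Tv$ is then at most
$$(G^{14}+16G^{13})\frac{HT}{\sqrt B}+H+G^{38}+H\sqrt{2T\iota}\le2G^{14}\frac{HT}{\sqrt B}.$$
Here we used $B\le HT$, which gives $HT/\sqrt B\ge\sqrt B\ge G^{40}$ and $\sqrt T\le T\sqrt{H/B}$. Finally, $4G^{14}\le G^{20}\le B^\varepsilon$. ∎

*Proof of Theorem 5.1.* On the event of Proposition B.2, the reward of every slot is retained. The padding can only add reward. The regret bound now follows from (2) and $H\le\sqrt B$.

Since $\log G\ge(\varepsilon/40)\log B$ and $\ell\ge\frac12\log_AG$, there are $W=O(K/\varepsilon)$ columns and $I\le\log_GT=O(L/\varepsilon)$ rows. Setting (P) uses at most $2IW$ batches.

In (N), the early rows use at most $2(I+W)$ batches. A late row that starts has $T/B\le G^i\le T$. So there are at most $1+\log_GB=O(1/\varepsilon)$ late rows, and each uses at most $2W$ batches. ∎

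## C PROOF OF THE LOWER BOUND

### C.1 Common structure

Call the non-null actions *ordinary*. Their number $A'$ is $A$ in (P) and $A-1$ otherwise. In both cases $A'\ge\max\{2,\sqrt A\}$. Put $m=\lfloor H/2\rfloor$.

There is an absorbing sink with no reward. No reward is paid during the first $m$ stages. At later stages, an ordinary action outside the sink earns one unit and keeps the state unchanged. The null action, when present, leads to the sink. Unused states are unreachable.

An episode **fails** if an ordinary action sends it to the sink, which can happen only at a stage $h\le m$. A failed episode costs one unit, and every other episode costs nothing. In (P), this unit is charged in the sink at stage $H$, so the cost function reveals nothing about the hidden parameters. In (N), it is charged at the failing step.

In each instance below, an informed policy reaches the paying stages without failing. Hence $\mathrm{OPT}=(H-m)T\ge HT/2$, and regret is nonnegative on every path. The run ends at failure number $f=\lfloor B\rfloor+1\le2B$.

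We draw the instance at random and condition on all of the learner's randomness. The learner and its policies may thus be taken to be deterministic.

### C.2 Locks must be opened in sequence

**Lemma C.1.** *Let $\ell_0=\lceil3\log B/\log A'\rceil$. In (P), let*
$$J=\max\big\{1,\ \min\{S-1,\lfloor\tfrac13\log_BT\rfloor\}\big\}.$$
*In (N), let $J=1$. If $M\le J\lfloor m/\ell_0\rfloor$, then some instance has $\mathbb E[\mathsf{Rew}]\le8\,\mathrm{OPT}/B$.*

*Proof.* **The MDP.** The initial state is $j\in\{1,\dots,J\}$ with probability $\mu_j\propto B^{-3j}$. Each state $j$ has an independent, uniformly random key of $m$ ordinary actions. At stage $h\le m$ in state $j$, symbol $h$ of the key keeps the state unchanged. Every other ordinary action fails.

From the start of each key, cut $\lfloor m/\ell_0\rfloor$ consecutive blocks of length $\ell_0$. Concatenate the keys in order, and number the blocks in this order. There are at least $M$ blocks.

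For each batch, sample in advance an infinite i.i.d. sequence of initial states. Let $\mathcal G_t$ be generated by the sequences of the batches before $t$ and by all key symbols that precede block $t$. If there is no block $t$, include all symbols.

**One block per batch.** We construct decreasing events $E_t\in\mathcal G_{t+1}$ on which the transcript of the first $t$ batches is determined by $\mathcal G_{t+1}$. Let $E_0$ be the sure event.

On $E_{t-1}$, the list for batch $t$ is determined by $\mathcal G_t$. Take it to be empty if the run has ended. Let $j$ be the key that contains block $t$.

For a listed episode that starts at $j$, define its *word* as the $m$ actions it would take if it stayed at $j$ and saw zero rewards and costs. Call the episode a *guess* if its word has no null action through the end of block $t$. Consider two bad events.

- **(a)** One of the first $f$ guesses agrees with the key on all of block $t$.
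- **(b)** In the batch's sequence of initial states, a state larger than $j$ appears before the $f$th occurrence of $j$.

The guesses and their words are determined by $\mathcal G_t$ and the batch's initial states. Both are independent of block $t$. So (a) has conditional probability at most $f(A')^{-\ell_0}\le fB^{-3}$.

An initial state that is at least $j$ exceeds $j$ with probability at most $B^{-3}$. So (b) also has conditional probability at most $fB^{-3}$.

Let $E_t$ be $E_{t-1}$ with both bad events removed. On $E_t$, each of the first $f$ guesses fails if it is executed, so no episode after the $f$th guess is executed. In (P), every episode that starts at $j$ is a guess, so no executed episode of the batch starts above $j$. In (N), this holds because $J=1$.

Every executed episode of the batch therefore either starts below $j$, or starts at $j$ and enters the sink by the end of block $t$. These outcomes, and the events (a) and (b), are determined by $\mathcal G_{t+1}$. This completes the induction. Since $M\le SH\le B$,
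$$\mathbb P(E_M^c)\le2MfB^{-3}\le4/B.$$

**Reward.** If $J=1$, no reward is earned on $E_M$. Otherwise $B^{3J}\le T$. On $E_M$, the number of episodes executed in batch $t$ is at most the position of the $f$th occurrence of $j$ in its sequence. This position has unconditional mean
$$f/\mu_j\le4B^{3J-2}.$$
Summing over $M\le B$ batches gives at most $4T/B$ episodes in expectation, each worth at most $H-m$. Adding the contribution of $E_M^c$ bounds the average reward over keys by $8\,\mathrm{OPT}/B$. Some choice of keys attains this bound. ∎

**A version without costs.** Take $J=1$, keep the null action, and set all costs to zero. Repeat the proof with $\max\{B,T\}$ in place of $B$, including in the definitions of $f$ and $\ell_0$. Stopping was used only to limit a batch to $f$ executed guesses, and this is now automatic because $f>T$. The conclusion therefore holds in (NK), with the new $\ell_0$.

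### C.3 Scales cannot be skipped

**Lemma C.2.** *Let $J'=\lfloor(\log_BT-3)/4\rfloor$. In both (P) and (N), if $1\le M\le J'/4$, then some instance has $\mathbb E[\mathrm{Reg}]\ge\mathrm{OPT}/6$.*

*Proof.* Use one state besides the sink, and split the ordinary actions into two nonempty groups. Choose a group $g$ and an index $j\in\{1,\dots,J'\}$ uniformly and independently. At stage 1, an action from group $g$ fails with probability $B^{-4j}$. In all other cases, ordinary actions keep the state unchanged. An episode *uses* the group of its first action.

Consider the reference run in which no failure occurs. It is deterministic and does not depend on $(g,j)$. With probability at least $1/2$, it uses the group other than $g$ at most $T/2$ times.

Record its cumulative number of uses of $g$ at the end of each batch. The intervals $[B^{4j-1},B^{4j+2}]$ are disjoint. So, given $g$, with probability at least $3/4$ the interval for the chosen $j$ contains none of these $M$ numbers.

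Sample in advance the failure coins for successive uses of $g$. A failure occurs before use $B^{4j-1}$ with probability at most $1/B$. The $f$th failure has expected index $fB^{4j}$. By Markov's inequality, it comes after use $B^{4j+2}$ with probability at most $2/B$.

All of the favorable events hold together with probability at least $\frac12\cdot\frac34\cdot0.97$. On their intersection, every batch that ends with fewer than $B^{4j-1}$ cumulative uses of $g$ matches the reference run. The next list, if there is one, is also the reference list. It extends past use $B^{4j+2}$, so the run stops inside it.

At most $B^{4j+2}\le T/B$ executed episodes then use $g$, and at most $T/2$ use the other group. Episodes that begin with the null action earn nothing. The regret is thus at least $0.49\,\mathrm{OPT}$. Finally, $\frac12\cdot\frac34\cdot0.97\cdot0.49>\frac16$. ∎

### C.4 Completing the proof

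*Proof of Theorem 6.1.* Clearly $M\ge1$. The conclusion of either lemma gives expected regret at least $HT/12$. In (P) and (N), we therefore have
$$M>J'/4\qquad\text{and}\qquad M>J\lfloor m/\ell_0\rfloor.$$
The first inequality gives $L\le4J'+7\le23M$.

Since $B\ge A$ and $A'\ge\sqrt A$, we have $\ell_0\le7\log_AB$. Together with $m\ge H/3$, this gives
$$K\le21\lfloor m/\ell_0\rfloor+21.\tag{C.1}$$
As $J\le L$, it follows that $JK\le21M+21L\le504M$. In (P), $J\ge\min\{S,L\}/6$, which proves part 1. In (N), $J=1$, which proves part 2.

For (NK), use the version of Lemma C.1 without costs, and apply (C.1) with $\max\{B,T\}$ in place of $B$. Since $\log\max\{B,T\}\le L\log B$,
$$\lceil K/L\rceil\le\Big\lceil\frac{H\log A}{\log\max\{B,T\}}\Big\rceil\le42M.\qquad∎$$

## D KNOWN-COST CONSTRUCTION AND PROOF

*Proof of Theorem 7.1.* If $B>\sqrt T$, then $L\le2$ and Theorem 5.1 suffices. So assume $B\le\sqrt T$, and put $\theta=b\sqrt B$ and $\zeta=G/\sqrt B$.

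Define a surrogate MDP as follows. An action whose mean cost at the current stage and state exceeds $\theta$ is executed as the null action. The reported cost of a step is the mean cost of the executed action divided by $\theta$, which lies in $[0,1]$. The surrogate budget is
$$B'=(1-\zeta)B/\theta=(1-\zeta)T/\sqrt B.$$
Then $B\le\sqrt T\le B'\le T$, so (3) holds for $B'$.

Run the algorithm for (N) on the surrogate. Because $B'\ge\sqrt T$, it uses $O(\lceil H\log A/\log T\rceil/\varepsilon^2)$ batches. This is $O(\lceil K/L\rceil/\varepsilon^2)$, since $L\le2\log_BT$.

By Markov's inequality, $q^*$ meets a pair of mean cost above $\theta$ with probability at most $b/\theta=B^{-1/2}$. Modify $q^*$ to play the null action from the first such pair onward, and scale it by $1-\zeta$. The result has the occupancies of a feasible surrogate plan. The surrogate's LP value therefore satisfies
$$v'\ge v-(G+1)H/\sqrt B.$$

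By Proposition B.2, with probability at least $1-\delta/2$, the slots earn at least $Tv'-\frac12HTB^{\varepsilon-1/2}$ and have surrogate cost at most $B'$. The true mean costs of their executed steps then sum to at most $\theta B'=B-G\sqrt B$.

Apply Freedman's inequality step by step, with variance bound $B$. Outside an event of probability $\delta/8$, the realized cost exceeds that sum by at most $\sqrt{8B\iota}+4\iota\le G\sqrt B$. So the real run retains the reward of every slot. By (2),
$$\mathrm{Reg}\le\tfrac12HTB^{\varepsilon-1/2}+(G+2)\frac{HT}{\sqrt B}\le HTB^{\varepsilon-1/2}.\qquad∎$$
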